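# How Much Power Do Threshold Rules Need for EV Charging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed least-laxity-first (sLLF) algorithm charges electric vehicles (EVs) by computing one threshold per time slot. Each EV's rate is a monotone function of this threshold, its remaining time and its remaining demand. We ask how good any rule of this form can be. Suppose that the power limit is constant, that sojourn times differ by a factor of at most $\rho$, and that the power limit, but not the peak rates, is multiplied by $s$. We show that sLLF needs $s=(1+o(1))\ln\rho/\ln\ln\rho$ to serve every offline feasible instance. We then give a threshold rule, tuned to $\rho$, that needs only $s=O(\sqrt{\log\rho})$. Finally, we prove that every monotone threshold rule needs $s=\Omega(\sqrt{\log\rho})$, even if its thresholds are chosen with full knowledge of the future.

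## I. Introduction

A charging station must divide limited power among its EVs without knowing which vehicles will arrive next. Simple controllers are attractive for this task. In the sLLF algorithm of Chen, Kurniawan, Nakahira, Chen and Low [1], the station finds one number by bisection, and each EV converts that number into a rate using its own current state. No plan or history is stored. The authors of [1] study how much extra power this algorithm needs. They also observe that all the algorithms they test succeed less often as the ratio $\rho$ of the longest to the shortest sojourn time grows.

With equal peak rates, the question of extra power is the online machine minimization problem. Phillips, Stein, Torng and Wein [2] showed that least-laxity-first (LLF) needs an $O(\log\Delta)$ factor more machines than the optimum, where $\Delta$ is the ratio of the longest to the shortest processing time. They also showed that no constant factor suffices for LLF. Chen, Megow and Schewior [3] gave lower bounds for LLF and for algorithms that use only the order of the deadlines. When the optimum uses $m$ machines, factors $O(\log m)$ [4] and $O(\log\log m)$ [5] are achievable, by algorithms that maintain separate waiting budgets for pairs of jobs and machines. Rates that depend only on remaining time and demand were optimized by Nakahira, Ferragut and Wierman [6], for random arrivals and without a power limit.

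These results do not say whether the limitations of sLLF come from its formula or from its architecture. We therefore consider all *threshold rules*, in which each rate is a monotone function of a common threshold and of the EV's remaining time and demand. To our knowledge, the best guarantee in this class has not been studied. For a constant power limit we prove three results.

1. The sLLF algorithm needs a factor $(1+o(1))\ln\rho/\ln\ln\rho$ more power than the offline optimum. The upper bound also holds with $\Delta$ in place of $\rho$, and is then of smaller order than the $O(\log\Delta)$ bound for LLF.
2. A different threshold rule, which is given $\rho$ as a parameter, needs only a factor $O(\sqrt{\log\rho})$.
3. Every threshold rule needs a factor $\Omega(\sqrt{\log\rho})$, however its thresholds are chosen. Threshold rules that steer each EV toward a target, as sLLF does, need $\Omega(\log\rho/\log\log\rho)$.

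Several ingredients come from earlier work. Threshold rules are a dynamic version of Young's parametric rationing rules [7]. Draining the laxity of long jobs with streams of short ones is the idea behind the LLF lower bounds in [2], [3]. Separate treatment of jobs with little relative laxity appears in [3]–[5], [8], and pacing by average rates appears in [9]. Lemma 5 is a form of the John–Nirenberg inequality [10]. All proofs are self-contained.

Section II defines the model and the rules. Section III states the bounds, Section IV compares them, and the Appendix contains the main proofs.

## II. Model and Algorithm

### A. System Model

We use the model of [1]. Time is divided into unit slots indexed by integers. An instance has finitely many EVs. EV $i$ is present during $I_i=[a_i,d_i)$, with integer endpoints, and has demand $e_i>0$ and peak rate $\bar r_i$. These data are revealed at time $a_i$. Its rate $r_i(t)$ is zero outside $I_i$, and we require

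$$0\le r_i(t)\le\bar r_i,\qquad \sum_i r_i(t)\le P,\qquad \sum_t r_i(t)=e_i. \tag{1}$$

An instance is *offline feasible* if (1) has a solution. An EV is *active* in a slot if it is present and its demand is not yet met. We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$. Table I lists the remaining notation.

**Table I. Notation**

| Notation | Description |
|---|---|
| $W_i=d_i-a_i$ | sojourn time, with extremes $W_{\min},W_{\max}$ |
| $p_i=e_i/\bar r_i$ | charging time at peak rate, with extremes $p_{\min},p_{\max}$ |
| $w_i(t)=d_i-t$ | remaining time |
| $e_i(t)$ | remaining demand at the start of slot $t$ |
| $\ell_i(t)=w_i(t)-e_i(t)/\bar r_i$ | laxity, for $a_i\le t\le d_i$ |
| $\ell_i=\ell_i(a_i)$ | initial laxity |

Laxity never increases, since

$$\ell_i(t+1)=\ell_i(t)-1+r_i(t)/\bar r_i. \tag{2}$$

A schedule meets all demands exactly when no laxity becomes negative.

### B. Threshold Rules

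**Definition 1 (threshold rule).** A threshold rule is a function $\phi(w,e,\bar r;L)\in[0,\min(\bar r,e)]$, defined for integers $w\ge1$, for $0\le e\le\bar rw$, and for $L\in[-\infty,\infty]$. It is nondecreasing in $L$ and $e$, and nonincreasing in $w$. In slot $t$ the station selects a threshold $L(t)$, and each EV present receives

$$r_i(t)=\phi\bigl(w_i(t),e_i(t),\bar r_i;L(t)\bigr).$$

The threshold must keep the total rate within the available power.

Monotonicity in $L$ makes bisection possible. The other two conditions say that an EV does not receive less for needing more energy or leaving sooner.

In our upper bounds, the station takes $L(t)=\infty$ if the available power allows it. Otherwise it finds by bisection a threshold that uses all the power. In our lower bounds for whole classes of rules, the thresholds are arbitrary.

**Definition 2 (target rule).** A target rule is a threshold rule of the form

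$$\phi=[e-h(w,\bar r;L)]_0^{\bar r},$$

where $h\in[0,\infty]$ is nondecreasing in $w$ and nonincreasing in $L$.

Such a rule moves the remaining demand as close to the target $h$ as it can. Responses of this form arise by Lagrangian duality when the station maximizes a sum of strictly concave functions of the next laxities. The sLLF algorithm [1] is

$$r_i(t)=\bigl[\bar r_i(L(t)-\ell_i(t)+1)\bigr]_0^{\min(\bar r_i,e_i(t))}, \tag{3}$$

which is the target rule with $h=\bar r\,(w-1-L)^+$.

Three of the baselines in [1] are also threshold rules:

- equal share, with $\phi=\min(\bar r,e,L^+)$;
- remaining-energy-proportional charging, with $\phi=\min(\bar r,e[L]_0^1)$;
- earliest-deadline-first (EDF) with proportional sharing among ties, with $\phi=\min(\bar r,e)[L-w]_0^1$.

### C. Paced Earliest-Deadline-First Algorithm

Given $\rho\ge2$, set

$$k=\left\lceil\sqrt{\log_2\rho}\right\rceil,\qquad \lambda=2^{-k-3}.$$

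An EV is *urgent* if its laxity is at most $\lambda w$, that is, if $e\ge(1-\lambda)\bar rw$. Its *rank* $\kappa$ is $0$ if it is urgent and $w$ otherwise. Its *request* $R$ and its rate are

$$R=\min(\bar r,\,e,\,2e/w),\qquad \phi=R\,[L-\kappa]_0^1. \tag{4}$$

Increasing $e$ or decreasing $w$ cannot lower the request or raise the rank. Hence (4) is a threshold rule.

> **Algorithm 1 (paced EDF).** In each slot $t$:
> 1. Compute the request and rank of each active EV.
> 2. If all requests fit, set $L(t)=\infty$. Otherwise find $L(t)$ such that the rates (4) sum to the available power.
> 3. Charge at the rates (4).

Any leftover power may be distributed arbitrarily, subject to $r_i(t)\le\min(\bar r_i,e_i(t))$. The analysis uses only the following two properties.

*1) Priority.* Call an EV *blocked* if it receives less than its request. If an EV is blocked, then the requests of the EVs of equal or smaller rank, including its own, sum to more than the available power.

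*2) Pacing.* For an active EV with nonnegative laxity, define

$$c_i(t)=\frac{w_i(t)\,\ell_i(t)}{w_i(t)-\ell_i(t)},\qquad\text{so that}\qquad \frac{e_i(t)}{w_i(t)}=\frac{\bar r_i\,w_i(t)}{w_i(t)+c_i(t)}. \tag{5}$$

**Lemma 1.** Suppose that EV $i$ is active, has nonnegative laxity, and is not blocked in slot $t$. Then either it finishes in that slot, or $w_i(t)\ge2$ and $c_i(t+1)\ge c_i(t)$.

*Proof.* Write $w=w_i(t)$, $\ell=\ell_i(t)$, $\ell'=\ell_i(t+1)$ and $x=w-\ell$. If $w=1$, the request is the whole remaining demand. So if the EV does not finish, then $w\ge2$ and its rate is at least $\bar r_i\min(1,2x/w)$. By (2),

$$\ell-\ell'\le(1-2x/w)^+\le(1-x/w)^2=\ell^2/w^2.$$

If $\ell=0$, then $\ell'=0$ and we are done. Otherwise $\ell'>0$ and

$$\frac1{\ell'}-\frac1\ell\le\frac1{w^2-\ell}\le\frac1{w-1}-\frac1w.$$

The claim follows because $1/c_i(t)=1/\ell-1/w$. ∎

## III. Performance Analysis

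### A. Resource Augmentation Framework

We use the power augmentation of [1], with $s=1+\epsilon$. Peak rates are never augmented.

**Definition 3.** An algorithm is *$(s,\rho)$-feasible* if, given power $sP$, it meets all demands on every instance that is offline feasible with power $P$ and has $W_{\max}\le\rho W_{\min}$.

### B. Bounds for sLLF and Paced EDF

We first determine the requirement of sLLF, including the leading constant (Appendix A).

**Theorem 1.** Fix $\delta\in(0,1)$ and let $\rho$ be sufficiently large.

(i) If $s\ge(1+\delta)\ln\rho/\ln\ln\rho$, then sLLF is $(s,\rho)$-feasible. More generally, with power $sP$ it meets all demands on every offline feasible instance with $p_{\max}\le\rho W_{\min}$.

(ii) If $1\le s\le(1-\delta)\ln\rho/\ln\ln\rho$, then sLLF is not $(s,\rho)$-feasible.

Since $p_{\min}\le W_{\min}$, part (i) also covers all instances with $\Delta=p_{\max}/p_{\min}\le\rho$. Paced EDF needs asymptotically less power (Appendix B).

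**Theorem 2.** Let $\rho\ge2$ and $k=\lceil\sqrt{\log_2\rho}\rceil$. Paced EDF is $(s,\rho)$-feasible whenever

$$s\ge21k+48\ln k+161.$$

The square root balances two costs. Serving all urgent EVs takes power of order $\log\rho/\log(1/\lambda)$. Making congestion rare enough for the other EVs takes power of order $\log(1/\lambda)$.

Both upper bounds extend to a time-varying limit $P(t)\in[P_{\min},P_{\max}]$, with $s$ multiplied by $P_{\max}/P_{\min}$. Their proofs use only an upper bound on the offline power and a lower bound on the online power.

### C. Lower Bounds for All Rules

Our main result shows that the order in Theorem 2 is optimal (Appendix C).

**Theorem 3.** Let $S\ge1$ be an integer. For every threshold rule there is an instance, with integer data and unit peak rates, such that:

(i) it is offline feasible with power $3$;

(ii) no sequence of thresholds meets all demands using power at most $S$;

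(iii) all sojourn times are at most $2^{328S^2}$.

For a target rule, the bound in (iii) can be replaced by $2^{202S}S^{18S}$.

Taking $S=\lceil3s\rceil$ and using Theorems 1 and 2 gives the following.

**Corollary 1.** As $\rho\to\infty$, the augmentation $s$ needed for some threshold rule to be $(s,\rho)$-feasible is $\Theta(\sqrt{\log\rho})$. For target rules it is $\Theta(\log\rho/\log\log\rho)$. In both cases the rule may be tuned to $\rho$, $s$ and $P$.

## IV. Performance Comparison

**Table II. Worst-case power augmentation**

| Algorithm or class | Factor $s$ | Source |
|---|---|---|
| LLF, unit peak rates | $O(\log\Delta)$ | [2] |
| sLLF | $(1+o(1))\ln\rho/\ln\ln\rho$ | Theorem 1 |
| Best target rule | $\Theta(\log\rho/\log\log\rho)$ | Corollary 1 |
| Best threshold rule | $\Theta(\sqrt{\log\rho})$ | Corollary 1 |
| Unrestricted online, unit peak rates, $P=m$ | $O(\log\log m)$ | [5] |

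Table II shows that sLLF is within a constant factor of the best target rule. A different choice of target cannot improve its order, but pacing can.

It is stated in [1] that no online algorithm is feasible with a finite power augmentation. The result cited there concerns LLF alone. Theorem 3 establishes the statement for all threshold rules. Forecasts and randomization do not help as long as they act only through the threshold.

The instances of Theorem 3 are not hard for online algorithms in general. They are instances of preemptive scheduling on three machines, where the algorithm of [4] needs only constant augmentation. The unbounded loss is therefore caused by the form of the controller.

These comparisons are asymptotic and worst-case. We have not optimized the constants or run experiments, and we do not claim that paced EDF outperforms sLLF on practical charging data.

## V. Conclusion

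Controlling a station through one threshold and monotone responses to the current state costs a factor $\Theta(\sqrt{\log\rho})$ in power. Paced EDF attains this order, while sLLF attains the best order available to target rules. Our lower bound does not cover rules that use several thresholds, remember an EV's initial data, or are not monotone in the state. Their power requirements remain to be determined.

## Appendix

Auxiliary symbols are local to each part. In Parts A and B we scale energy so that $P=1$, and for the upper bounds we fix an offline feasible schedule. For any set $J$ of slots, that schedule gives EV $i$ at least

$$\bar r_i\bigl(|I_i\cap J|-\ell_i\bigr) \tag{6}$$

during $J$, because it can give at most $\bar r_i|I_i\setminus J|$ elsewhere.

### A. Proof of Theorem 1

Let $K=\lceil\ln s\rceil$, and take $s$ large enough that $s\ge4K^2$ and $K\ge2$. Suppose that sLLF misses a demand. Shift time so that $0$ is the first time at which a laxity is negative. Then no EV departs unfinished before time $0$.

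By (2) and (3), an EV active in slot $t<0$ satisfies

$$\ell_i(t+1)\le[L(t)]_{\ell_i(t)-1}^{\ell_i(t)},\quad\text{with equality if }e_i(t+1)>0. \tag{7}$$

Applying this to an EV with $\ell_i(0)<0$ gives $L(-1)<0$.

Set $\Lambda(0)=0$ and work backward in time. Call slot $t<0$ *critical* if $L(t)\le\Lambda(t+1)$. Put $\Lambda(t)=\Lambda(t+1)+1$ if $t$ is critical, and $\Lambda(t)=\Lambda(t+1)$ otherwise. Thus $\Lambda(t)$ counts the critical slots in $[t,0)$, and slot $-1$ is critical. Call EV $i$ *relevant* if $a_i<0$ and $\ell_i\le\Lambda(a_i)$.

**Lemma 2.**

(a) In a critical slot, the relevant EVs receive at least $s$ in total.

(b) In a noncritical slot $t<0$, every active relevant EV receives $\min(\bar r_i,e_i(t))$.

(c) By time $0$, the offline schedule has given each relevant EV at least as much energy as sLLF has.

(d) Let $M,Y$ be positive integers. During $[-M,0)$, sLLF gives at most $M+Y$ in total to the relevant EVs with $\ell_i\le Y$.

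*Proof.* The right side of (7) is at most $\Lambda(t+1)$ if and only if $\ell_i(t)\le\Lambda(t)$. In a critical slot, this holds because it lies between $\ell_i(t)-1$ and $\max(\ell_i(t)-1,L(t))$. In a noncritical slot, it holds because it lies between $\min(\ell_i(t),L(t))$ and $\ell_i(t)$.

By induction, an EV active in slot $t<0$ is relevant exactly when $\ell_i(t)\le\Lambda(t)$. In that case also $\ell_i(t+1)\le\Lambda(t+1)$.

In a critical slot $L(t)<\infty$, so all the power is used. By (3), it goes to EVs with $\ell_i(t)<L(t)+1\le\Lambda(t)$. This proves (a). In a noncritical slot, an active relevant EV has $\ell_i(t)<L(t)$, which proves (b).

A relevant EV that is unfinished at time $0$ has $\ell_i(0)\le0$, whereas its offline laxity is nonnegative. A relevant EV that finishes at a time $t\le0$ has $d_i-t=\ell_i(t)\le\Lambda(t)\le-t$, so $d_i\le0$. This proves (c).

For (d), it suffices to show that each EV in question receives offline during $[-M-Y,0)$ at least what it receives from sLLF during $[-M,0)$. If $a_i\ge-M-Y$, this follows from (c). If $a_i<-M-Y$ and $I_i$ meets $[-M,0)$, then by (6) the offline amount is at least $\bar r_i|I_i\cap[-M,0)|$. ∎

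Let $C(\tau)$ be the total peak rate of the relevant EVs that arrive before time $-\tau$ and are unfinished at time $-\tau$.

**Lemma 3.** If $\tau\ge1$ is an integer with $C(\tau)\le s-s/K$, then there is an integer $\tau'$ with

$$1\le\tau'<K^2\tau/s,\qquad C(\tau')\le C(\tau)+1+1/K.$$

If moreover $\tau\ge2p_{\max}$, then $C(\tau')\le2$.

*Proof.* Call a relevant EV *new* if $a_i\ge-\tau$, and *old* otherwise. Let $Y=\Lambda(-\tau)\ge1$. Every new EV has $\ell_i\le Y$.

Old EVs receive at most $C(\tau)$ in each slot of $[-\tau,0)$. By Lemma 2(a), new EVs therefore receive at least $s/K$ in each of its $Y$ critical slots. By Lemma 2(c), they receive at most $\tau$ during the whole interval. Hence $KY\le K^2\tau/s\le\tau/4$.

By Lemma 2(d) with $M=KY$, there is a slot $-\tau'-1\in[-KY,0)$ in which new EVs receive at most $1+1/K$. The relevant EVs receive less than $s$ in this slot. It is therefore noncritical, and so $\tau'\ge1$. By Lemma 2(b), every EV counted in $C(\tau')$ receives its peak rate in this slot. This gives the first bound on $C(\tau')$.

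The interval $[-\tau,-KY)$ contains at least $\tau-KY-Y\ge\tau/2$ noncritical slots. If $\tau\ge2p_{\max}$, all old EVs finish by its end, by Lemma 2(b). Then $C(\tau')\le1+1/K\le2$. ∎

*Proof of Theorem 1(i).* Let $\tau_0$ be the smallest positive integer with $C(\tau_0)\le2$. It exists because $C(\tau)=0$ for large $\tau$. By Lemma 3 and minimality, $\tau_0<2p_{\max}$.

Let $n$ be the largest integer with $2+n(1+1/K)\le s-s/K$, so that $n=(1-o(1))s$. Applying Lemma 3 $n$ times gives an integer $\tau\ge1$ with

$$\tau\le(K^2/s)^n\tau_0,\qquad C(\tau)\le s-s/K.$$

Suppose that $W_{\min}\ge3\tau$. Every relevant EV with $a_i\ge-\tau$ then has $I_i\supseteq[0,2\tau)$ and $\ell_i\le\tau$. By (6), these EVs have total peak rate at most $2$. So the relevant EVs receive at most $C(\tau)+2<s$ in the critical slot $-1$, contradicting Lemma 2(a).

Hence $W_{\min}<3\tau$, and

$$\rho\ge p_{\max}/W_{\min}>\tfrac16(s/K^2)^n.$$

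Thus failure implies $\ln\rho\ge(1-o(1))s\ln s$. For large $\rho$ this contradicts the assumption on $s$. ∎

*Proof of Theorem 1(ii).* It suffices to treat $s=(1-\delta)\ln\rho/\ln\ln\rho$. Smaller factors follow by raising the offline power while keeping the online power fixed. Put

$$Q=\lceil Ks\rceil,\qquad x=1-1/K,\qquad n=\left\lfloor\frac{s}{x(1-1/Q)}\right\rfloor+1.$$

For $j=1,\dots,n$, long EV $j$ has window $[-Q^{j+2},0)$, peak rate $x$ and initial laxity $Q^{j+1}$. At each multiple of $Q$ in $[-Q^{n+2},0)$, a short EV arrives with sojourn time $Q$, demand $s$ and peak rate $s$.

Offline, charge long EV $j$ at rate $x$ during $[-Q^{j+2},-Q^{j+1})$, and charge each short EV at rate $s/Q\le1/K$. This uses power at most $1$.

Suppose that sLLF meets all demands. In the arrival slot of a short EV, a long EV with laxity at least $Q$ receives nothing. Otherwise $L(t)>Q-1$, and the short EV alone would take all the power.

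Long EV $j$ sees $Q^{j+1}-Q$ such arrivals before time $-Q^2$, so its laxity at that time is at most $Q$. The long EVs then still need at least $nx(Q^2-Q)>sQ^2$, which cannot be delivered. The sojourn ratio is $Q^{n+1}=\exp((1+o(1))s\ln s)$, which is at most $\rho$ for large $\rho$. ∎

### B. Proof of Theorem 2

Write $c_i=c_i(a_i)=W_i\ell_i/p_i$, and let

$$g_i(w)=\frac{\bar r_iw}{w+c_i}.$$

This function is nondecreasing, and $g_i(W_i)=e_i/W_i$ by (5). We first derive three consequences of offline feasibility.

**Lemma 4.** Fix a slot $t$.

(a) The EVs with $t\in I_i$ and $\ell_i\le4\lambda W_i$ have total peak rate at most $4k$.

(b) For every $U\ge1$, the EVs with $t<d_i\le t+U$ and $W_i\ge U$ satisfy $\sum_i g_i(U)\le9$.

*Proof.* (a) Every sojourn time lies in one of the $k$ ranges $[U,2^kU]$, where $U=2^{jk}W_{\min}$ and $0\le j<k$. An EV of the stated kind in this range has $\ell_i\le U/2$, and at least $U$ of its slots lie in $[t-U,t+U)$. By (6), these EVs satisfy $\sum_i\bar r_iU/2\le2U$. Each range thus contributes at most $4$.

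(b) Regard the offline rates as step functions of real time. Give each time $\tau<t+U$ the weight $U/(t+2U-\tau)^2$. This weight integrates to $1$, so the total weighted energy is at most $1$.

The weight increases with $\tau$. The weighted energy of EV $i$ is therefore at least what it would be if the EV charged at its peak rate during $[a_i,a_i+p_i]$, namely

$$\frac{\bar r_iUp_i}{(t+2U-a_i-p_i)(t+2U-a_i)}\ge\frac{\bar r_iUp_i}{3W_i(2U+\ell_i)}.$$

On the other hand, $g_i(U)=\bar r_iUp_i/(Up_i+W_i\ell_i)$, and

$$Up_i+W_i\ell_i\ge\max(UW_i,W_i\ell_i)\ge W_i(2U+\ell_i)/3.$$

So $g_i(U)$ is at most $9$ times the weighted energy of EV $i$. ∎

**Lemma 5.** For an interval $J$ of slots, let $F_J(t)=\sum_{i:\,t\in I_i\subseteq J}e_i/W_i$. For every $y>0$, at most $\frac43|J|\exp(-y/6)$ slots of $J$ have $F_J(t)>y$.

*Proof.* Number the EVs with $I_i\subseteq J$ in order of nonincreasing sojourn time. For an integer $q\ge1$,

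$$\sum_tF_J(t)^q\le q!\sum_{i_1\le\dots\le i_q}|I_{i_1}\cap\dots\cap I_{i_q}|\prod_{j=1}^q\frac{e_{i_j}}{W_{i_j}}.$$

In a nonzero term, consecutive windows intersect, and the common intersection has size at most $W_{i_q}$.

The windows that meet $I_i$ and are no longer than $I_i$ lie in an interval of length $3W_i$. Their total demand is therefore at most $3W_i$. Summing over $i_q,i_{q-1},\dots,i_2$ in turn gives

$$\sum_tF_J(t)^q\le q!\,3^{q-1}\sum_{i_1}e_{i_1}\le q!\,3^{q-1}|J|.$$

Hence $\sum_{t\in J}\exp(F_J(t)/6)\le\frac43|J|$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Put $y=6\ln(22k^2/\lambda)$. The hypothesis gives $s\ge4k+36+4y$. We prove by induction on $t$ that

$$\text{every EV with }a_i\le t\text{ and }e_i(t)>0\text{ has }d_i>t\text{ and }c_i(t)\ge c_i/2. \tag{8}$$

This implies the theorem. It holds for each EV on arrival. Assume that it holds up to time $t$, and consider any slot $t'\le t$.

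An EV that is urgent in slot $t'$ satisfies

$$\ell_i\le c_i\le2c_i(t')\le\frac{2\lambda}{1-\lambda}w_i(t')\le4\lambda W_i.$$

By Lemma 4(a), urgent EVs request at most $4k$ in total. In particular, none is blocked. Also, by (5) and (8), every active EV requests at most $4g_i(w_i(t'))$.

Fix an EV $j$ active in slot $t$, and suppose that it is blocked in slot $t'$. Let $U$ be the smallest of the numbers $2^qW_{\min}$, $0\le q\le k^2$, with $U\ge w_j(t')$. Put $J=[d_j-2U,d_j)$. Every active EV of rank at most that of $j$ belongs to one of three groups.

- Urgent EVs, which request at most $4k$.
- EVs with $d_i\le d_j$ and $W_i\ge U$, which request at most $36$ by Lemma 4(b).
- EVs with $d_i\le d_j$ and $W_i<U$. Their windows lie in $J$, so they request at most $4F_J(t')$.

By the priority property, the third group is nonempty and $F_J(t')>y$. Thus $q\ge1$ and $w_j(t')>U/2$. Since $j$ is not urgent, $\ell_j(t')>\lambda U/2$.

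Applying Lemma 5 for each of the $k^2$ possible values of $U$ gives

$$\sum_{t'\le t:\ j\text{ blocked}}\frac2{\ell_j(t')}\le k^2\cdot\frac{32}{3\lambda}\exp(-y/6)<\frac12. \tag{9}$$

In particular, $w_j(t')\ge\ell_j(t')>4$ in every blocked slot. Over such a slot, the remaining time and the laxity each fall by at most $1$, and their difference does not increase. Unless $j$ finishes, it follows that

$$c_j(t'+1)\ge\left(1-\frac2{\ell_j(t')}\right)c_j(t').$$

Lemma 1 covers all other slots. By (9), the product of the factors above is at least $1/2$. So if $j$ is unfinished at time $t+1$, then $d_j>t+1$ and $c_j(t+1)\ge c_j/2$. This proves (8). ∎

### C. Proof of Theorem 3

The instance has up to three parts, each offline feasible with power $1$. A repeated *pattern* forces the threshold down in a small fraction of the slots. This drains the laxity of long EVs, called *guards*, which then hold the threshold down in most slots before a chosen time. A *pile* of EVs departing at that time cannot be completed.

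All peak rates are $1$, and a *state* is a pair $(w,e)$ with $0\le e\le w$. Call a schedule *admissible* if the rule generates it from some sequence of thresholds, it uses power at most $S$, and it meets all demands. Let $N=4S$. An EV is *fast* in a slot if its rate exceeds $1/4$, and *slow* otherwise. In an admissible schedule, fewer than $N$ EVs are fast in any slot.

For a state $x$, let $\Phi(x)$ be the set of thresholds at which an EV in state $x$ is fast. These sets are closed upward, so any two are nested. Write $x\succeq x'$ if $\Phi(x)\supseteq\Phi(x')$. This is a total preorder.

We treat both parts of the theorem together, using parameters $\alpha$ and $n$.

- For a general rule, let $\alpha=1/2$ and $n=N$.
- For a target rule, let $\alpha$ be the power of two in $(1/(4N),1/(2N)]$, and let $n=1$.

Put $\gamma=(\alpha/8)^n$ and $v_0=1$. For $b=1,\dots,2n$, define

$$u_b=256\,v_{b-1}/\alpha,\qquad v_b=2^{N+1}u_b.$$

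Let $z_b=(w_b,\alpha w_b+1)$ be $\succeq$-largest among the states $(w,\alpha w+1)$ with $u_b\le w\le v_b$. Let $z=z_{b^*}$ be $\succeq$-smallest among $z_1,\dots,z_{2n}$. Write $u=u_{b^*}$ and $v=v_{b^*}$.

Call slot $t$ *open* if $L(t)\in\Phi(z)$, and *closed* otherwise. Call a pair $(w,e)$ *strong* if $e>w$ or $(w,e)\succeq z$. Pairs with $e>w$ never occur in an admissible schedule. An EV is strong when its state is. We use three facts about admissible schedules.

- **(F1)** A strong pair stays strong when $w$ decreases or $e$ increases.
- **(F2)** A strong EV is fast in an open slot. Hence a slot with $N$ strong EVs is closed.
- **(F3)** In a closed slot, every state $x\preceq z$ is slow. This includes every state that is not strong.

Call a time $d$ *shielded* if, for every integer $w\in[u,v]$, at most $\alpha w/4$ slots of $[d-w,d)$ are open.

**Lemma 6 (pile).** For every $d$ there is a set of EVs, offline feasible with power $1$ and with sojourn times at most $v$, such that no instance containing it has an admissible schedule in which $d$ is shielded.

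*Proof.* First, in a closed slot, an EV with $u\le w\le v$ and $e\le\alpha w$ receives at most $\alpha/2$. Indeed, $(w,\alpha w+1)\preceq z$, so that state would receive at most $1/4$ by (F3). For a general rule, monotonicity in $e$ gives the claim. For a target rule, the target must exceed $\alpha w$, so the EV receives nothing.

For each $j=1,\dots,N+1$, take $1/(2\alpha)$ EVs with departure time $d$, sojourn time $2^ju$ and demand $\alpha2^ju$. Group $j$ has total demand $2^{j-1}u$ and can be served offline during $[d-2^ju,d-2^{j-1}u)$.

Suppose that $d$ is shielded, and consider one of these EVs. Let $w'\ge u$ be the smallest remaining time at which its remaining demand is at least $\alpha w'$. Its arrival shows that $w'$ exists.

From time $d-w'$ until time $d-u$, it receives at most $1$ in the first slot, at most $\alpha/2$ in each later closed slot, and at most $1$ in each open slot. Its remaining demand at time $d-u$ is therefore at least

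$$\alpha w'-1-\frac\alpha2(w'-u)-\frac{\alpha w'}4\ge\frac{\alpha u}2.$$

The pile then needs at least $(N+1)u/4>Su$ in the last $u$ slots, which is impossible. ∎

It remains to force a shielded time. Let $m_b$ be the power of two in $(\alpha w_b/8,\alpha w_b/4]$, and put $Q_b=8m_b/\alpha\in(w_b,2w_b]$. For $b<b'$ we have

$$Q_b\le2v_b<m_{b'}. \tag{10}$$

Both $Q_b$ and $m_{b'}$ are powers of two, so $Q_b$ divides $m_{b'}$.

**Lemma 7 (pattern).** Let $b_1<\dots<b_n$ be indices in $\{1,\dots,2n\}$, and let $Q=Q_{b_n}$. There are a set of EVs with windows in $[0,Q)$, offline feasible with power $1$, and a set $H\subseteq[0,Q)$ of $\gamma Q$ slots containing $[0,m_{b_1})$, with the following property. In every admissible schedule of any instance containing these EVs, all slots of $H$ are closed. The same holds for every translate in time.

*Proof.* A *$b$-blocker* is an EV with sojourn time $w_b$ and demand $\lceil\alpha w_b\rceil+1+m_b$. Since $\alpha w_b\ge256$, this demand is at most $3\alpha w_b/2$. Its rate is at most $1$ and $z_b\succeq z$, so by (F1) it is strong in its first $m_b$ slots.

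For a target rule, release $N$ copies of the $b_1$-blocker at time $0$, and take $H=[0,m_{b_1})$. Their total demand is at most $w_{b_1}$, and (F2) applies.

For a general rule, we build the set recursively. Let $\Pi_1$ consist of one $b_1$-blocker arriving at time $0$. Let $\Pi_j$ consist of one $b_j$-blocker arriving at time $0$, together with consecutive copies of $\Pi_{j-1}$, each of length $Q_{b_{j-1}}$, that fill $[0,m_{b_j})$.

The new blocker has laxity at least $w_{b_j}/4\ge m_{b_j}$. Offline it can wait until all the copies are finished, so power $1$ suffices. Since $m_b/Q_b=1/16$, induction gives $16^{-j}Q_{b_j}$ slots, including $[0,m_{b_1})$, in each of which $j$ blockers of $\Pi_j$ are guaranteed to be strong. Take $\Pi_N$ and apply (F2). ∎

If $b^*\le n$, apply Lemma 7 to the indices $n+1,\dots,2n$. By (10), every slot of $[0,v)$ is closed, so $d=v$ is shielded. Adding the pile gives an instance with no admissible schedule.

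Assume from now on that $b^*>n$, and use the pattern for the indices $1,\dots,n$. Its length $Q$ is a power of two, and

$$Q\le2v_n\le\alpha u/128. \tag{11}$$

Wherever the pattern is repeated with period $Q$, every $Q$ consecutive slots include at least $\gamma Q$ closed slots. Put $\beta=\alpha/64$ and $G=8/(\beta\gamma)$. For a power of two $Y\ge v$, a *$Y$-guard* is an EV with sojourn time $GY$ and initial laxity $Y$.

**Lemma 8 (guard).** For each such $Y$ there is an integer $D\in[2v,GY/2]$, independent of the instance and the thresholds, with the following property. Consider an admissible schedule with a $Y$-guard arriving at time $a$. Suppose that every $Q$ consecutive slots of its window include at least $\gamma Q$ closed slots. Then, for every integer $w\in[u,v]$, the guard is both slow and not strong in at most $\alpha w/8$ slots of $[a+D-w,a+D)$.

*Proof.* Take $a=0$, and let $W=GY$ and $T=W/(2Q)$. For $0\le j<T$, *cell $j$* is the interval $[jQ,(j+1)Q)$.

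*Step 1: a laxity bound that does not depend on the schedule.* Set $y_0=Y$. Given $y_j$, let $E_j=W-jQ-y_j$. Call cell $j$ *weak* if the pair

$$\bigl(W-(j+1)Q,\ E_j+Q\bigr)$$

is not strong. Put $y_{j+1}=y_j-\gamma Q/2$ if cell $j$ is weak, and $y_{j+1}=y_j$ otherwise.

A pair that is not strong has $e\le w$, so a weak cell has $y_j\ge2Q$. Hence every $y_j$ is nonnegative, and at most $2Y/(\gamma Q)$ cells are weak.

We claim that the guard's laxity at time $jQ$ is at most $y_j$. Since laxity never increases, the inductive step needs checking only for a weak cell $j$. If the remaining demand at its start exceeds $E_j+Q$, the laxity is already below $y_j-Q\le y_{j+1}$. Otherwise, by (F1), the guard is not strong anywhere in the cell. By (F3), it is slow in at least $\gamma Q$ slots of the cell, and each slow slot costs it at least $1/2$ in laxity. This proves the claim.

*Step 2: choice of $D$.* Let $j^*\in\{0,\dots,T\}$ maximize

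$$f(j)=\beta j-\#\{\text{weak cells among }0,\dots,j-1\},$$

and put $D=j^*Q$. Then

$$j^*\ge f(j^*)\ge f(T)\ge\frac{4Y}{\gamma Q}-\frac{2Y}{\gamma Q}\ge\frac{2v}Q,$$

so $D\ge2v$. By maximality, for every $q\le j^*$, at most $\beta q$ of the $q$ cells preceding time $D$ are weak.

*Step 3: counting.* Fix $w\in[u,v]$ and take $q=\lceil w/Q\rceil+1\le2w/Q\le j^*$. Let $g\le2\beta w/Q$ be the number of weak cells among the $q$ cells preceding $D$. The last $q-1$ of these cells cover $[D-w,D)$. At most $gQ$ of their slots lie in a cell whose predecessor is weak.

Any other slot among them lies in a cell $j+1$ such that cell $j$ is not weak. If the guard is not strong in that slot, then by (F1) its remaining demand is below $E_j+Q$. Its laxity therefore exceeds

$$W-(j+2)Q-E_j-Q=y_j-3Q\ge y_{j^*}-3Q.$$

By Step 1, its laxity at the start of the $q$ cells is at most $y_{j^*}+gQ/2$. Each slow slot lowers the laxity by at least $1/2$. So the guard is slow and not strong in at most $gQ+6Q$ of these other slots.

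Using (11), the total count is at most

$$2gQ+6Q\le\frac{\alpha w}{16}+\frac{6\alpha w}{128}\le\frac{\alpha w}8.\qquad∎$$

*Proof of Theorem 3.* The case $b^*\le n$ was handled above. For $b^*>n$, take $2N$ guards with $Y_1=v$ and $Y_{i+1}=2GY_i$. Fix a time $d$, and let guard $i$ arrive at $d-D_i$, where $D_i$ is given by Lemma 8.

The guards are offline feasible with power $1$: always charge the active guard of smallest index. Guard $i$ then waits at most $\sum_{j<i}GY_j\le Y_i$ slots.

Repeat the pattern periodically over an interval containing all the guards' windows, and add the pile with departure time $d$. The whole instance has integer data and is offline feasible with power $3$.

Suppose that it has an admissible schedule, and fix an integer $w\in[u,v]$. All $2N$ guards are present throughout $[d-w,d)$. In each open slot of this interval, more than $N$ guards are slow, and by (F2) none of these is strong. By Lemma 8, the number of open slots is at most

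$$\frac{2N\cdot\alpha w/8}{N}=\frac{\alpha w}4.$$

Thus $d$ is shielded, contradicting Lemma 6. This proves (i) and (ii).

For either position of $b^*$, every sojourn time is at most

$$v_{2n}(2G)^{2N}=\left(\frac{2^{N+9}}\alpha\right)^{2n}\left(\frac{2^{10}}{\alpha\gamma}\right)^{2N}.$$

For a general rule, the binary logarithm of this bound is $10N^2+42N\le328S^2$. For a target rule, $1/\alpha<16S$ and $\gamma=\alpha/8$, so the binary logarithm is at most

$$2(4S+13+\log_2S)+8S(21+2\log_2S)\le202S+18S\log_2S.$$

This proves (iii) and the statement about target rules. ∎
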